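# On the undecidability of convergence of the augmented Lagrangian scheme for $\ell^p$-type problems, $p\in[0,1)$ rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian scheme (ADMM) for $\ell^p$-regularized least squares is studied with the diagonal of the Gram matrix as penalty. Ghilli and Kunisch single out this penalty because it reproduces the optimality system of global minimizers. For every rational $p\in[0,1)$ and every $\rho>0$ we construct one rational matrix $A$ with unit columns and $\|A^*A-I\|_\infty\le\rho$ which has the following property. With the regularization parameter fixed, no algorithm can decide from the rational right-hand side whether the scheme, started at zero and run in exact arithmetic, converges. All instances in the reduction have the same unique global minimizer, which is strictly complementary. The iterates converge to it if a given counter machine halts, and otherwise they change their support forever. Since every scalar penalty above $\|A\|_2^2$ is known to give convergence, undecidability occurs arbitrarily close to that threshold.

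**keywords:** nonsmooth nonconvex optimization, augmented Lagrangian method, ADMM, diagonal dominance, undecidability.

**math. subclass:** 90C26, 65K10, 03D35.

## 1. Introduction

This paper concerns the sparse least squares problem

$$\min_{x\in\mathbb R^n}J(x)=\frac12|Ax-b|_2^2+\beta\sum_{i=1}^n|x_i|^p,\tag{1.1}$$

where $\beta>0$ and $p\in[0,1)$. For $p=0$ the sum counts the nonzero entries. Given a positive diagonal matrix $B$, the augmented Lagrangian scheme for (1.1), or alternating direction method of multipliers, reads

$$\begin{cases}A^*(Ax^{k+1}-b)+B(x^{k+1}-y^k)+\lambda^k=0,\\[2pt] y_i^{k+1}\in\operatorname{argmin}_t\ \beta|t|^p+\frac{B_i}2\big(t-x_i^{k+1}-\lambda_i^k/B_i\big)^2,\\[2pt] \lambda^{k+1}=\lambda^k+B(x^{k+1}-y^{k+1}).\end{cases}\tag{1.2}$$

Ties are resolved in favour of $0$.

Global minimizers of (1.1) satisfy a system of complementary type, due to Ito and Kunisch [10], which expresses minimality in each coordinate (see also [9]). Ghilli and Kunisch [6, Section 4.2] use (1.2) with

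$$B=\operatorname{diag}(A^*A).\tag{1.3}$$

They observe that this choice leads to the complementary system if the iterates converge, whereas large penalties admit further fixed points. They do not establish convergence of (1.2)–(1.3). For an active set strategy derived from it, they give a convergence result under diagonal dominance and a sufficiently large margin of strict complementarity. If $A$ has unit columns, then (1.3) gives $B=I$ and their diagonal dominance condition becomes

$$\|A^*A-I\|_\infty\le\rho.\tag{1.4}$$

We show that the convergence hypothesis for (1.2)–(1.3) cannot be removed, however small $\rho$ is. Nor can it be replaced by an equivalent condition on the data that an algorithm could check. For rational $p$ and any $\rho>0$, the scheme simulates an arbitrary two-counter machine. The program is contained in a matrix $A$ with unit columns satisfying (1.4), the input is contained in $b$, and the starting point is zero. The scheme converges precisely when the machine halts, and its limit is then the unique global minimizer.

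We recall what is known about (1.2). For $p=1$ it converges for every penalty by convex theory [4]. For nonconvex problems, convergence with $B=cI$ and $c$ large was proved in [12, 17]. The closest earlier work is that of Themelis and Patrinos [16]. For a least squares term their analysis of Douglas–Rachford splitting gives the range $c>\|A\|_2^2$, and they show by a nonconvergent example that their bound is tight in their general class of problems. Our matrices have $\|A\|_2^2\le1+\rho$ and $c=1$. Thus lowering this threshold by any fixed factor leads to undecidability, even within the class (1.1) with almost orthonormal columns.

Periodic and aperiodic Douglas–Rachford orbits for a feasibility problem are described in [1], and a two-cycle of the active set method for $p=0$ is given in [11, Example 3.1]. Global minimization of (1.1) is NP-hard [3]. Predicting the path of an optimization method can be PSPACE-complete, as for the simplex method [5]. We are not aware of an earlier undecidability result for the convergence of ADMM.

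General piecewise affine maps and recurrent networks are known to simulate Turing machines [2, 15]. Those constructions do not apply directly to (1.2), for two reasons. First, the interactions here are symmetric, and symmetric threshold networks without memory only have periods one and two [7]. Second, for small $\rho$ the scheme is a contraction as long as the signs of $y^k$ do not change.

We therefore store the counters in the waiting time between two events. Two signals that decay at slightly different rates cross after a prescribed multiple of the delay between them, and this multiplies the waiting time. Coding by spike times goes back to Maass [13], and computing with clocks of different speeds is a standard device for hybrid automata [8]. The multiplicative form of counter machines is due to Minsky [14]. Our contribution is an exact implementation of these ideas within (1.2)–(1.4).

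Section 2 contains the result and two sufficient conditions for convergence which delimit it. In Section 3 we embed symmetric threshold networks with several decay rates in the scheme. In Section 4 we construct a network that runs a counter machine, and in Section 5 we complete the proof.

## 2. The augmented Lagrangian scheme and the undecidability result

### 2.1. A one-step form of the scheme

Throughout, $p\in[0,1)$ is rational and

$$\beta=\frac1{2(1-p)},\qquad\mu=1+\beta p.$$

Any other $\beta>0$ is reduced to this value by a common rescaling of $x$ and $b$.

Let $H$ be the odd function which vanishes on $[-\mu,\mu]$ and, for $v>\mu$, equals the root $t>1$ of $t+\beta pt^{p-1}=v$. Then $H(v)$ minimizes $\frac12(t-v)^2+\beta|t|^p$. It is the only minimizer unless $|v|=\mu$, in which case the minimizers are $0$ and $\operatorname{sgn}v$ (see [10] and [9, Proposition 3.1]). In particular,

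$$\tfrac12t^2-\mu t+\beta|t|^p\ge0,\quad\text{with equality for }t=0,1.\tag{2.1}$$

The function $H$ is nondecreasing, with $|H(v)|\le|v|$ and $H(\mu+)=1$. For $t\ge1$ the derivative of $t+\beta pt^{p-1}$ is at least $\frac12$. Hence $H$ has Lipschitz constant $2$ on each of the intervals $(-\infty,-\mu)$, $[-\mu,\mu]$ and $(\mu,\infty)$. We apply $H$ to vectors coordinate-wise.

Let $B=I$, and set

$$Q=A^*A,\qquad f=A^*b,\qquad G=(I-Q)(I+Q)^{-1},\qquad v^k=y^k+\lambda^k.$$

We have $x^{k+1}=(I+Q)^{-1}(f+2y^k-v^k)$ and $v^{k+1}=x^{k+1}+\lambda^k$. Therefore (1.2) is equivalent to

$$\begin{gathered}v^{k+1}-f=\tfrac12(I-G)(v^k-f)+Gy^k,\\ y^{k+1}=H(v^{k+1}),\qquad x^{k+1}=y^k+v^{k+1}-v^k.\end{gathered}\tag{2.2}$$

**Lemma 2.1.** *If $\|G\|_\infty\le\frac1{10}$ and $\operatorname{sgn}y^k$ is eventually constant, then $v^k$, $y^k$ and $x^k$ converge linearly.*

*Proof.* The differences $\Delta^k=v^{k+1}-v^k$ satisfy

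$$\Delta^{k+1}=\tfrac12(I-G)\Delta^k+G(y^{k+1}-y^k).\tag{2.3}$$

For large $k$ we have $|y^{k+1}-y^k|_\infty\le2|\Delta^k|_\infty$, and hence $|\Delta^{k+1}|_\infty\le\frac34|\Delta^k|_\infty$. ∎

### 2.2. Undecidability

A two-counter machine has two counters with values in $\mathbb N=\{0,1,\dots\}$ and finitely many labels. These include an initial label and a different halting label. Every label other than the halting one carries an instruction of one of two kinds:

- increase a counter and go to a given label;
- go to a given label if a counter is zero, and otherwise decrease that counter and go to another given label.

On input $a$ the counters start at $(a,0)$. We use Minsky's theorem that there is a two-counter machine for which the set of halting inputs is undecidable [14, Chapter 14].

**Theorem 2.2.** *Let $p\in[0,1)$ be rational, $\beta=1/(2(1-p))$ and $\rho>0$, and let a two-counter machine be given. There exist a rational matrix $A$ with unit columns satisfying (1.4), rational vectors $b',b''$, a point $\bar x$, and a computable map $\alpha:\mathbb N\to\mathbb Q\cap(0,1]$ such that the following holds. For $a\in\mathbb N$ let $b=b'+\alpha(a)b''$, and start (1.2)–(1.3) from $y^0=\lambda^0=0$.*

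*(i) The point $\bar x$ is the unique global minimizer of (1.1). It is strictly complementary, that is, $|\bar x_i+\bar\lambda_i|\ne\mu$ for all $i$, where $\bar\lambda=A^*(b-A\bar x)$.*

*(ii) If the machine halts on input $a$, then $x^k$ and $y^k$ converge linearly to $\bar x$.*

*(iii) If it does not halt, then for all large $k$*

$$|y^{k+1}-y^k|_\infty\ge1,\qquad|x^{k+1}-x^k|_\infty\ge\tfrac12,\qquad|x^k-y^k|_\infty\ge\tfrac12.$$

**Corollary 2.3.** *For $p,\beta,\rho$ as above there is one rational matrix $A$, with unit columns and satisfying (1.4), for which the scheme (1.2)–(1.3) has the following properties.*

*(i) The set of rational $b$ for which it converges from $y^0=\lambda^0=0$ is undecidable.*

*(ii) No total computable function of $b$ bounds, on all these convergent instances, the first index at which $y^k$ has the support of its limit.*

*(iii) For one fixed rational $b$, the set of rational starting points from which it converges is undecidable.*

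Both statements are proved in Section 5.

**Remark 2.1.** These are worst-case statements in exact arithmetic. The dimension is fixed but large, and the data satisfy exact relations. Nothing is asserted about typical data, or about the active set strategy of [6].

### 2.3. Two sufficient conditions for convergence

Part (a) below is a special case of the known convergence theory [16], and we include the short proof for completeness. Part (b) is an analogue for (1.2) of the margin condition in [6].

**Proposition 2.4.** *Assume that $g=\|G\|_\infty\le\frac1{10}$. Then (2.2) converges from every starting point if one of the following holds:*

*(a) $G$ is positive definite;*

*(b) (2.2) has a fixed point $\bar v$ with $\big||\bar v_i|-\mu\big|>4g$ for all $i$.*

*Proof.* By Lemma 2.1 it suffices to show that the signs of $y^k$ are eventually constant.

**Case (a).** The sequence $v^k$ is bounded, since $|H(v)|\le|v|$ and $\frac12(1+g)+g<1$. Define

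$$\Psi(v)=\tfrac14\big((G^{-1}+I)(v-f),v-f\big)-\sum_i\int_0^{v_i}H(t)\,dt.$$

For $k\ge1$ we have $\frac12(G^{-1}+I)(v^k-f)-H(v^k)=-G^{-1}\Delta^k$. The sum in $\Psi$ is convex and $G^{-1}\ge I$, so

$$\Psi(v^{k+1})-\Psi(v^k)\le-(G^{-1}\Delta^k,\Delta^k)+\tfrac14\big((G^{-1}+I)\Delta^k,\Delta^k\big)\le-\tfrac12|\Delta^k|_2^2.$$

Thus $\Delta^k\to0$, and (2.3) gives $y^{k+1}-y^k\to0$. Nonzero entries of $y^k$ have modulus at least $1$, so the signs stabilize.

**Case (b).** For all $t,t'$ we have $|H(t)-H(t')|\le2|t-t'|+1$. For $k\ge1$ this gives

$$|v^{k+1}-\bar v|_\infty\le\tfrac34|v^k-\bar v|_\infty+g.$$

Hence $\limsup|v^k-\bar v|_\infty\le4g$, and eventually $y^k$ has the signs of $H(\bar v)$. ∎

**Remark 2.2.** The scheme with $B=cI$ is the scheme with $B=I$ for the functional $J/c$, and its matrix is $G=(cI-Q)(cI+Q)^{-1}$. Suppose that (1.4) holds with $\rho\le\frac1{20}$ and that $1+\rho<c\le1+2\rho$. Then $G$ is positive definite and $\|G\|_\infty\le\frac32\rho$. For the matrix of Corollary 2.3, raising the penalty from $1$ to $1+2\rho$ therefore gives convergence for every $b$ and every starting point. Theorem 2.2 also shows that in (b) it is not enough for the margin to be positive.

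## 3. Threshold networks inside the scheme

From now on we assume, without loss of generality, that $\rho\le\frac1{20}$. A *network* consists of:

- a finite set $V$ of nodes and a bias $\vartheta\in\mathbb Q^V$;
- a finite set $\mathcal R$ of rational rates $\nu$ with $0<|\nu-\frac12|<\rho/10$, one of which is denoted by $r$;
- for each $\nu\in\mathcal R$, a symmetric matrix $W^\nu\in\mathbb Q^{V\times V}$ such that $(1-2\nu)W^\nu$ is positive definite.

We write $\overline W=\sum_\nu W^\nu/(1-\nu)$, and $\mathbf 1$ for the vector of ones. The next proposition rests on a rational version of Naimark's dilation.

**Proposition 3.1.** *Let a network and $\delta\in(0,1)$ be given, and let $\sigma>0$ be a sufficiently small square of a rational number. There are a finite index set $\widetilde V\supset V$, a symmetric rational matrix $G$ on $\widetilde V$ with $\|G\|_\infty\le\rho/4$, and a rational affine map $\zeta\mapsto f$ with the following properties. For every $\zeta\in[0,1]^V$, the solution of (2.2) with $v^0=y^0=0$ satisfies:*

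*(a) For $i\notin V$ we have $|f_i|\le\frac14$, $|v_i^k|\le\frac14$ and $y_i^k=0$.*

*(b) On $V$ we have $f=\mu\mathbf 1+\sigma\vartheta$ and $v^k=\mu\mathbf 1+\sigma u(k)$, where*

$$u(k)=\vartheta-2^{-k}\omega+r^k\zeta+\sum_{l<k}\sum_{\nu\in\mathcal R}\nu^{k-1-l}W^\nu y^l|_V,\qquad\omega=\frac\mu\sigma\mathbf 1+\vartheta+\zeta.\tag{3.1}$$

*(c) For $i\in V$ we have $y_i^k=0$ if $u_i(k)\le0$, and $y_i^k\in[1,1+\delta]$ if $u_i(k)>0$.*

*Moreover, $Q_0=(I-G)(I+G)^{-1}$ satisfies $\|Q_0-I\|_\infty\le\rho$, and the $V\times V$ block of $I-Q_0$ equals $\sigma\overline W$.*

*Proof.* **Step (i): the matrix.** Every rational positive definite matrix of order $d$ has the form $C^*C$ with $C\in\mathbb Q^{4d\times d}$. Indeed, take its $LDL^*$ factorization and write each pivot as a sum of four rational squares. For small $\sigma$ we may thus write

$$\frac{W^\nu}{1-2\nu}=C_\nu^*C_\nu,\qquad I-\sigma\sum_\nu C_\nu^*C_\nu=C_0^*C_0.$$

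Stack $C_0$ and the matrices $\sqrt\sigma\,C_\nu$ into a matrix $\Gamma$. Then $\Gamma^*\Gamma=I$, so

$$U=\begin{pmatrix}0&\Gamma^*\\\Gamma&I-\Gamma\Gamma^*\end{pmatrix}$$

is rational, symmetric and orthogonal. Its order does not depend on $\sigma$. Let $\widetilde V$ be its index set, identify the first block with $V$, and let $E:\mathbb R^V\to\mathbb R^{\widetilde V}$ be the inclusion.

Let $D_\nu$ be the coordinate projection onto the rows occupied by $\sqrt\sigma\,C_\nu$. The projections $\Pi_\nu=UD_\nu U$, $\nu\in\mathcal R$, and $\Pi_{1/2}=I-\sum_{\nu\in\mathcal R}\Pi_\nu$ are mutually orthogonal. From the form of $U$ we obtain

$$E^*\Pi_\nu E=\frac{\sigma W^\nu}{1-2\nu},\qquad\Pi_\nu=D_\nu+O(\sqrt\sigma)\qquad(\nu\in\mathcal R).\tag{3.2}$$

In particular, $\Pi_\nu E=O(\sqrt\sigma)$ for $\nu\in\mathcal R$, and $\Pi_{1/2}E=E+O(\sqrt\sigma)$.

Set $G=\sum_{\nu\in\mathcal R}(1-2\nu)\Pi_\nu$. Then $\|G\|_\infty\le\rho/5+O(\sqrt\sigma)\le\rho/4$. The matrix $M=\frac12(I-G)$ acts as multiplication by $\nu$ on the range of $\Pi_\nu$, including for $\nu=\frac12$. The assertions on $Q_0$ follow from (3.2) and

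$$I-Q_0=2G(I+G)^{-1}=\sum_{\nu\in\mathcal R}\frac{1-2\nu}{1-\nu}\Pi_\nu.$$

**Step (ii): the iterates.** Define $f=\Pi_{1/2}E\xi+\Pi_rE\xi'$, where

$$(E^*\Pi_{1/2}E)\xi=\sigma\omega,\qquad(E^*\Pi_rE)\xi'=-\sigma\zeta.$$

By (3.2), the vectors $\xi,\xi'$ are bounded uniformly in $\zeta$ and in small $\sigma$. We have $E^*M^kf=\sigma(2^{-k}\omega-r^k\zeta)$, which for $k=0$ gives the formula for $f$ in (b). Also,

$$v^k=f-M^kf+\sum_{l<k}M^{k-1-l}Gy^l.$$

Suppose that all $y^l$ with $l<k$ are supported in $V$ and have entries in $[0,2]$. Applying $E^*$ and using (3.2) gives (3.1). Outside $V$, the entries of $f$ and $v^k$ are $O(\sqrt\sigma)$. On $V$, the entries of $v^k$ equal $(1-2^{-k})\mu+O(\sigma)$.

These bounds are uniform in $k$ and $\zeta$, because the sums over $l$ are dominated by geometric series. Since $1\le H(v)\le1+2(v-\mu)$ for $v>\mu$, properties (a) and (c) hold at time $k$ when $\sigma$ is small. The proposition follows by induction. ∎

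We call $u_i(k)$ the *potential* of node $i$, and say that $i$ *fires* at time $k$ if $u_i(k)>0$. A node that does not fire contributes exactly zero to (3.1). This allows exponentially small signals to survive.

## 4. A network for a two-counter machine

### 4.1. Multipliers and rates

Choose a power $N\ge5$ of $5$ such that $(\frac12+\frac\rho{20})^{1+3/N}>\frac12$, and let

$$\mathcal M=\{N,\,2N,\,3N,\,N/2,\,N/3\}.$$

We represent the counter values $(a_1,a_2)$ by any integer $T=2^{a_1}3^{a_2}5^{a_3}$. The residue $T\bmod6$ shows which counters vanish. One step of the machine therefore has the form

$$(\ell,T)\mapsto(\ell',mT),\qquad(\ell',m)=\pi(\ell,T\bmod6),\quad m\in\mathcal M,$$

for a finite table $\pi$.

Denote the initial label by $\ell_1$. We add a label $\ell_0$ and a symbol $*$, and set $\pi(\ell_0,\cdot)=(\ell_1,*)$ and $\pi(\mathrm{halt},\cdot)=(\mathrm{halt},*)$. Let $T_0$ be a power of $5$, to be fixed in Section 4.3. For the input $a$ put $T_1=2^aT_0$ and $m_0=m_1=*$, and define

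$$(\ell_{j+1},m_{j+1})=\pi(\ell_j,T_j\bmod6),\qquad T_{j+1}=m_{j+1}T_j\qquad(1\le j<j_*).\tag{4.1}$$

Here $j_*\le\infty$ is the first index with $\ell_{j_*}=\mathrm{halt}$. All $T_j$ are integers with $T_j\ge T_0$. The machine halts if and only if $j_*<\infty$.

Choose a rational $q>0$ such that $r=q^{6N}\in(\frac12+\frac\rho{20},\frac12+\frac\rho{10})$. For $m\in\mathcal M$ define

$$\gamma_m=r^{1/m},\qquad r_m=r\gamma_m,\qquad\kappa_m=\frac{\gamma_m^3+\gamma_m^4}{2r}.$$

These numbers are rational, since $6N/m$ is an integer. By the choice of $N$,

$$\tfrac12<r_m<r<0.51,\qquad0.98<\gamma_m<1,\qquad1.8<\kappa_m<2.$$

The set $\mathcal R$ consists of $r$, the five numbers $r_m$, and a rational $r_-\in(\frac12-\frac\rho{10},\frac12)$.

### 4.2. Nodes and weights

Let $P\ge3$ be an integer, to be fixed below. The network has the following nodes.

**States.** These are the tuples $s=(\ell,m,e,z,\varphi,\epsilon)$, where $\ell$ is a label, $m\in\mathcal M\cup\{*\}$, $e\in\mathbb Z_3$, $z\in\mathbb Z_6$, $\varphi\in\mathbb Z_P$ and $\epsilon\in\{0,1\}$. We call $\varphi$ the *phase* and $\epsilon$ the *flag*. The two *successors* of $s$ are

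$$(\ell,m,e,z+1,\varphi+1,0)\qquad\text{and}\qquad(\pi(\ell,z),e+1,2,\varphi+1,1).$$

The state $s_0=(\ell_0,*,0,2,0,1)$ is not a successor of any state. The set of states with the halting label is denoted by $F$. The bias is $-\frac14$ for flag $0$ and $-\frac74$ for flag $1$.

**Timers.** There are two *preset* timers $\tau_0,\tau_1$, and one *regular* timer for each pair $(\hat e,\hat m)\in\mathbb Z_3\times\mathcal M$. All have bias $0$.

**Reporters.** Each timer $\tau$ has its own reporter $\tau'$, with bias $-3$.

**Starter and halting node.** The starter $o$ has bias $\frac1{20}$. The halting node $h$ has bias $-1$.

The nonzero off-diagonal weights are listed in the table. The pairs are unordered, so all matrices are symmetric.

| pair of nodes | rate | weight |
|---|---|---|
| a state and one of its successors | $r$ | $1$ |
| two different states with the same phase | $r$ | $-3$ |
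| a reporter and a state $s\ne s_0$ with flag $\epsilon$ | $r$ | $2\epsilon-1$ |
| a timer and its own reporter | $r$ | $6$ |
| $o$ and $s_0$ | $r$ | $2$ |
| $o$ and a state $s\ne s_0$ | $r$ | $-1/10$ |
| the timer $(\hat e,\hat m)$ and a state with $e=\hat e+1$ | $r$ | $(1-r)/100$ |
| the timer $(\hat e,\hat m)$ and a state with $(e,m)\ne(\hat e,\hat m)$ | $r_{\hat m}$ | $-\kappa_{\hat m}(1-r_{\hat m})/100$ |
| $h$ and a state in $F$ | $r_-$ | $4K$ |
| $h$ and a node outside $F\cup\{h\}$ | $r_-$ | $-K$ |

For the six rates above $\frac12$, every diagonal entry equals $-S$, where $S=7|V|$. These six matrices are negative definite by diagonal dominance. For the rate $r_-$, the diagonal entries equal $1$, except that $W^{r_-}_{hh}=\Omega$. In particular,

$$-6Sr^t\le\sum_\nu\nu^tW^\nu_{ii}\le-Sr^t\qquad(i\ne h,\ t\ge0).\tag{4.2}$$

Since $|V|$ grows linearly with $P$, we can fix $P$ such that

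$$13Sr^{P-2}\le0.01.\tag{4.3}$$

It remains to choose $K$ and $\Omega$. Define the *size* of a collection of matrix entries as $5+2\sum|W^\nu_{ii'}|/(1-\nu)$, where the sum runs over the collection. Let $K-1$ be the size of all entries with $i,i'\ne h$. Then let $K'$ be the size of all entries except $W^{r_-}_{hh}$. Finally, fix an integer

$$\Omega>\max\{2K',\,16K^2|V|\}.$$

The Schur complement criterion shows that $W^{r_-}$ is positive definite. We have thus defined a network, and it does not depend on the input $a$.

### 4.3. The firing schedule

Fix $\delta\in(0,0.01]$ such that

$$\frac{1+\delta}{1-\delta}\,\gamma_m^4<r\kappa_m<\frac{1-\delta}{1+\delta}\,\gamma_m^3\qquad(m\in\mathcal M).\tag{4.4}$$

Next fix $\sigma$ as in Proposition 3.1, with $\sigma\mu\Omega\le10^{-4}$.

The vector $\zeta$ will vanish outside the preset timers, so $\omega_o=\mu/\sigma+\frac1{20}$. Let $k_0-1$ be the first $k$ with $2^{-k}\omega_o<\frac1{20}$. Since $0<\omega_i\le1.2\,\omega_o$ for all $i$, we have

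$$0<2^{-k}\omega_i\le0.03\,r^{k-k_0}\qquad(k\ge k_0).\tag{4.5}$$

Now fix the power $T_0$ of $5$ so large that

$$T_0>P,\qquad701\,S\,r^{T_0-1}\le\delta,\qquad(2r)^{T_0-4}>\max\Big\{\frac\mu\sigma,\frac1{2r-1}\Big\}.\tag{4.6}$$

For $0\le j<j_*$ put

$$k_{j+1}=k_j+T_j-1,$$

and call the set of times $k_j\le k<k_{j+1}$ *epoch* $j$. If $j_*<\infty$, epoch $j_*$ consists of the single time $k_{j_*}$. For $k$ in epoch $j$ define the state

$$s(k)=\big(\ell_j,\ m_j,\ j,\ k-k_j+2,\ k-k_0,\ \epsilon(k)\big).$$

The third, fourth and fifth entries are reduced modulo $3$, $6$ and $P$. The flag $\epsilon(k)$ equals $1$ exactly when $k=k_j$.

We have $s(k_0)=s_0$. At the last time of an epoch $j<j_*$ the fourth entry equals $T_j\bmod6$. Hence $s(k)$ is a successor of $s(k-1)$ for every $k>k_0$.

For $2\le j<j_*$ let $\tau_j$ be the regular timer $(j\bmod3,m_j)$. For the preset timers put

$$\zeta_{\tau_j}=\frac\mu\sigma(2r)^{3-k_{j+1}}\qquad(j=0,1).\tag{4.7}$$

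These are rational numbers in $(0,1]$ by (4.6). The input $a$ enters the data only through $\zeta_{\tau_1}$.

**Proposition 4.1.** *Up to and including time $k_{j_*}$, or at all times if $j_*=\infty$, exactly the following firings occur:*

- *the starter at time $k_0-1$;*
- *the state $s(k)$ at each time $k\ge k_0$;*
- *the timer $\tau_j$ at time $k_{j+1}-2$ and its reporter at time $k_{j+1}-1$, for $0\le j<j_*$.*

*Proof.* We use induction on $k$. Assume that the list is correct at all times before $k$. We determine the sign of (3.1) at time $k$ for each kind of node. Recall that a firing has amplitude in $[1,1+\delta]\subset[1,1.01]$, and that the epochs before $j_*$ have length at least $P$.

**Step (i): the starter and the halting node.** If $k<k_0$, no firing has occurred before time $k$. States, reporters and $h$ then have negative potential. The starter fires exactly when $k=k_0-1$.

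Let $k\ge k_0$. By (4.2), the firings of $o$ and $s_0$ together contribute at most $-(S-5)r^{k-k_0}$ to $u_o(k)$. This outweighs the bias for $k=k_0$ and $k=k_0+1$. For larger $k$, the state $s(k-1)\ne s_0$ contributes at most $-\frac1{10}$. All remaining contributions are nonpositive, so $u_o(k)<0$.

No state in $F$ fires before time $k_{j_*}$. Hence $u_h(k)<0$.

**Step (ii): the states.** Let $k\ge k_0$. For a state $s$, let $\Sigma_s$ be the total contribution to $u_s(k)$ of earlier firings of states. We claim that

$$\Sigma_s\in[0.99,1.02]\ \text{ if $k>k_0$ and $s$ is a successor of }s(k-1),\qquad\Sigma_s\le0.01\ \text{ otherwise}.\tag{4.8}$$

*Case 1: $s$ has phase $k-k_0$.* The state $s(k-1)$, if present, contributes a number in $[1,1.01]$ when $s$ is its successor, and zero otherwise. Any other state that contributes has fired at a time $l\le k+1-P$, because interacting states have equal or adjacent phases. By (4.2) and (4.3), these contributions have total modulus at most $6.06\,Sr^{P-2}/(1-r)\le0.01$.

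*Case 2: $s$ has another phase.* A state with the phase of $s$ that fired at time $l$ contributes at most $-3r^{k-1-l}$. We assign each positive contribution to such a firing.

- If $s$ is a successor of $s(l)$, then $l\le k-2$ in the present case. We assign the contribution of $s(l)$ to the firing of $s(l+1)$.
- If $s(l)$ is a successor of $s$, then $s(l)\ne s_0$, so $l>k_0$. We assign its contribution to the firing of $s(l-1)$.

Each firing receives at most one contribution of each kind. Since $1.01(r+1/r)<3$, we obtain $\Sigma_s\le0$. This proves (4.8).

For $s\ne s_0$ with flag $\epsilon$ we now write

$$u_s(k)=\vartheta_s+\Sigma_s+(2\epsilon-1)R+\eta.$$

Here $R$ comes from the reporters. It lies in $[1,1.02]$ if $k=k_j$ for some $j\ge1$, and in $[0,0.52]$ otherwise. The term $\eta$ has three parts: the starter contributes a number in $[-0.101,0]$, the timers contribute at most $0.011$ in modulus, and $-2^{-k}\omega_s$ is bounded by (4.5). Thus $\eta\in[-0.15,0.02]$.

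For the two successors of $s(k-1)$ we obtain the following bounds on $u_s(k)$.

| | $k$ begins an epoch | otherwise |
|---|---|---|
| flag $0$ | $\le-0.21$ | $\ge0.07$ |
| flag $1$ | $\ge0.09$ | $\le-0.19$ |

Every other state $s\ne s_0$ has $u_s(k)\le-0.22$. Finally, $u_{s_0}(k_0)\ge-1.75+2-0.03>0$, while for $k>k_0$

$$u_{s_0}(k)\le-1.75+2.02\,r+0.01+0.011<0.$$

Therefore $s(k)$ is the only state that fires.

**Step (iii): the reporters.** Let $k\ge k_0$. The states contribute at most $1.01/(1-r)<2.07$ in modulus to $u_{\tau'}(k)$.

Suppose that $\tau$ fired at time $k-1$. Earlier firings of $\tau'$ occurred no later than $k-P$, so by (4.2) and (4.3) they contribute at least $-0.01$. Hence

$$u_{\tau'}(k)\ge-3+6-2.07-0.03-0.01>0.$$

Otherwise, each earlier firing of $\tau$, at a time $l\le k-2$, was followed by a firing of $\tau'$ at time $l+1$. Such a pair contributes at most $r^{k-2-l}(6.06\,r-S)<0$. Hence $u_{\tau'}(k)\le-3+2.07<0$.

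**Step (iv): feedback and the preset timers.** For any timer $\tau$, let $-Z(k)$ be the sum of $-2^{-k}\omega_\tau$ and the contributions of $\tau$ and $\tau'$ to $u_\tau(k)$. Group each firing of $\tau$ at a time $l<k$ with the ensuing firing of $\tau'$, if the latter precedes $k$. By (4.2), the group adds to $Z(k)$ a number between

$$(S-13)r^{k-1-l}\ \ (\ge r^{k-1-l})\qquad\text{and}\qquad6.06\,Sr^{k-1-l}.\tag{4.9}$$

In particular, $Z(k)>0$.

Let $\tau=\tau_j$ with $j\in\{0,1\}$. Then $u_\tau(k)=r^k\zeta_\tau-Z(k)$. If $\tau$ has not fired before time $k$, then by (4.7)

$$u_\tau(k)=2^{-k}\zeta_\tau\big[(2r)^k-(2r)^{k_{j+1}-3}-1\big].$$

This is negative for $k\le k_{j+1}-3$. By (4.6) it is positive for $k=k_{j+1}-2$. After the firing at $l=k_{j+1}-2$, (4.9) gives $u_\tau(k)\le r^k-r^{k-1-l}<0$.

**Step (v): the regular timers.** Let $\tau=(\hat e,m)$. Call a time *charging* if it lies in an epoch $j\equiv\hat e+1\pmod3$. Call it *blocking* if it lies in an epoch $j$ with $(j\bmod3,m_j)\ne(\hat e,m)$. Every charging time is blocking. By (3.1),

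$$u_\tau(k)=\frac{X(k)-\kappa_mY(k)}{100}-Z(k),$$

where

$$X(k)=(1-r)\sum_{\substack{l<k\\\text{charging}}}r^{k-1-l}y^l_{s(l)},\qquad Y(k)=(1-r_m)\sum_{\substack{l<k\\\text{blocking}}}r_m^{k-1-l}y^l_{s(l)}.$$

For $k\le k_0$ the potential is $-Z(k)<0$. Let $k>k_0$.

*Case 1: $k-1$ is blocking.* If $k-2$ is also blocking, then

$$\kappa_mY(k)\ge1.8(1-r_m^2)>1.01\ge X(k).$$

If it is not, then $k-2$ is not charging, and

$$X(k)\le1.01\big(1-r(1-r)\big)<0.8<1.8(1-r_m)\le\kappa_mY(k).$$

In both situations $\tau$ does not fire, as required.

*Case 2: $k-1$ is not blocking.* Then $\tau=\tau_j$ for some $2\le j<j_*$, and $k=k_j+t$ with $1\le t\le T_j-1$. We must show that $\tau$ fires exactly when $t=T_j-3$.

If $t>T_j-3$, then $\tau$ fired at time $k-1$ or $k-2$. By (4.9), $Z(k)\ge r>X(k)/100$, so it does not fire again.

Let $t\le T_j-3$. Epoch $j-2$ is charging, and no later time before $k$ is charging. Epoch $j-1$ is blocking, and no later time before $k$ is blocking. Summing the geometric series gives

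$$\frac{X(k)}{r^{k-k_{j-1}}},\ \ \frac{Y(k)}{r_m^t}\ \in\ [\,1-r^{T_0-1},\,1+\delta\,].$$

Any earlier firing of $\tau$ took place in an epoch with index at most $j-3$, hence no later than $k_{j-2}-2$. By (4.5) and (4.9),

$$0<Z(k)\le7S\,r^{k-k_{j-2}}\le7S\,r^{T_0-1}\,r^{k-k_{j-1}}.$$

Since $k-k_{j-1}=T_{j-1}-1+t$ and $T_j=mT_{j-1}$, we also have

$$r^{k-k_{j-1}}=r^{-1}\,r_m^t\,\gamma_m^{T_j-t}.$$

Combining these relations with (4.6), we find $\eta_1,\eta_2\in[-\delta,\delta]$ such that

$$u_\tau(k)=\frac{r_m^t}{100\,r}\Big[(1+\eta_1)\gamma_m^{T_j-t}-(1+\eta_2)\,r\kappa_m\Big].$$

By (4.4), this is negative for $T_j-t\ge4$ and positive for $T_j-t=3$. The latter corresponds to $k=k_{j+1}-2$, and the induction is complete. ∎

## 5. Proof of the undecidability result

*Proof of Theorem 2.2.* We proceed in four steps.

**Step (i): the data.** Take $G$, $Q_0$ and $f$ from Proposition 3.1 for the network of Section 4, with $\zeta$ given by (4.7). Define

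$$Q=\begin{pmatrix}I&Q_0-I\\Q_0-I&I\end{pmatrix}.$$

This matrix is rational and symmetric, has unit diagonal, and satisfies $\|Q-I\|_\infty\le\rho$. It is therefore positive definite, and $Q=A^*A$ for a rational matrix $A$, as in Section 3. The columns of $A$ have unit length, so (1.3) gives $B=I$.

Put $b=AQ^{-1}(f,f)$, so that $A^*b=(f,f)$. The matrix $A$ does not depend on $a$. The vector $b$ has the form $b'+\alpha(a)b''$ with rational $b',b''$ and

$$\alpha(a)=\zeta_{\tau_1}=\frac\mu\sigma(2r)^{5-k_0-(2^a+1)T_0}.$$

We have $Q(z,z)=(Q_0z,Q_0z)$ for every $z$, and $G=(I-Q_0)(I+Q_0)^{-1}$. Hence the iterates of (1.2) started at zero consist of two equal copies of the sequence in Proposition 3.1.

**Step (ii): the global minimizer.** The functional $J$ is coercive and lower semicontinuous. Let $x=(z,z')$ be a global minimizer, and set

$$w=A^*b+(I-Q)x=x+A^*(b-Ax).$$

Since $Q$ has unit diagonal, each $x_i$ minimizes $\frac12(t-w_i)^2+\beta|t|^p$. Thus $|x|_\infty\le|w|_\infty\le2\mu+\rho|x|_\infty$, which gives $|x|_\infty\le3\mu$.

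Outside the two copies of $V$ we have $|w_i|\le\frac14+3\rho\mu<\mu$, so $x_i=0$. We may therefore regard $z,z'$ as vectors on $V$. There the two halves of $w$ are

$$\mu\mathbf 1+\sigma(\vartheta+\overline Wz')\qquad\text{and}\qquad\mu\mathbf 1+\sigma(\vartheta+\overline Wz).\tag{5.1}$$

Their entries differ from $\mu$ by at most $8\sigma\mu\Omega<10^{-3}$. Consequently all entries of $x$ lie in $\{0\}\cup[1,1.01]$.

For every $x=(z,z')$ supported in the two copies of $V$,

$$J(x)-J(0)=\sum_i\big(\tfrac12x_i^2-\mu x_i+\beta|x_i|^p\big)-\sigma\big[(\vartheta,z+z')+(z,\overline Wz')\big].$$

If the minimizer had $z_h=z_h'=0$, this quantity would be at least $-\sigma K'$ by (2.1). However, the vector with $z_h=z'_h=1$ and all other entries zero gives a value at most $-\sigma(\Omega-K')<-\sigma K'$. Hence one of $z_h,z_h'$ is at least $1$, say $z_h'$.

By the choice of $K$ and $\Omega$, the vector $\vartheta+\overline Wz'$ is then at least $1$ on $F\cup\{h\}$ and at most $-1$ on the rest of $V$. By (5.1) this implies $z_h\ge1$, so the same bounds hold for $\vartheta+\overline Wz$. Thus $x$ is strictly complementary. It is positive on the two copies of $F\cup\{h\}$, vanishes elsewhere, and solves

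$$x=H\big(A^*b+(I-Q)x\big).\tag{5.2}$$

On this support the equations (5.2) do not involve $a$. Two solutions $x,\tilde x$ with these signs satisfy $|x-\tilde x|_\infty\le2\rho|x-\tilde x|_\infty$, so they coincide. This proves (i), with one point $\bar x$ for all inputs.

**Step (iii): the machine does not halt.** By Proposition 4.1, the state $s(k)$ fires at time $k$ and not at time $k+1$, for every $k\ge k_0$. Hence $y^{k+1}-y^k$ has an entry of modulus at least $1$ on $V$.

For $k\ge k_0$ we also have $|u(k)|_\infty\le3\Omega$. By (2.2), on $V$,

$$|x_i^{k+1}-y_i^k|=|v_i^{k+1}-v_i^k|\le6\sigma\Omega<\tfrac14.$$

The three inequalities in (iii) follow.

**Step (iv): the machine halts.** Write $k_*=k_{j_*}$. At time $k_*$ the only firing node is a state in $F$. At each earlier time at most two nodes fire. Since $r_-<\frac12$,

$$u_h(k_*+1)\ge-1.03+4K-2.02\,K\frac{r_-}{1-r_-}>0.$$

Suppose that $h$ fires at a time $k-1\ge k_0$. For $i\ne h$, the contribution of $h$ to $u_i(k)$ is at least $4K$ if $i\in F$, and at most $-K$ otherwise. All other terms together have modulus at most $K-1$. Moreover, $u_h(k)\ge\Omega-K'\ge1$. By induction, for all $k\ge k_*+2$,

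$$u_i(k)\ge1\ \text{ on }F\cup\{h\},\qquad u_i(k)\le-1\ \text{ on the rest of }V.$$

Lemma 2.1 now gives linear convergence, and $x^k$ and $y^k$ have the same limit by (2.2). The entries of $v^k$ stay away from $\pm\mu$, so we may pass to the limit in $y^k=H(v^k)$. The limit of the full iteration solves (5.2) and has the signs of $\bar x$. It therefore equals $\bar x$, which proves (ii). ∎

*Proof of Corollary 2.3.* Apply Theorem 2.2 to a machine with an undecidable set of halting inputs. Statement (i) is immediate.

For (ii), note that the support of $\bar x$ contains $h$, which does not fire before time $k_{j_*}\ge j_*$. A computable bound on the first index with the limiting support would thus bound the running time of the machine on every halting input. This would decide halting.

For (iii), fix $b=b'$ and start from $y^0=0$, $\lambda^0=-\alpha(a)A^*b''$. By Proposition 3.1, $\lambda^0$ vanishes on both copies of $V$, and its other entries have modulus at most $\frac12$. Let $v^k$ be the sequence of Theorem 2.2 for the input $a$. Its entries outside the copies of $V$ have modulus at most $\frac14$, so $H(v^k+\lambda^0)=H(v^k)$. By (2.2), the new sequence is therefore $v^k+\lambda^0$. It converges if and only if the machine halts on input $a$. ∎
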